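# On the Minimum Order Quantity for Lot Grouping without Waste

Claude

*Autonomous unpublished manuscript*

We ask how large the smallest order quantity must be for the maximum lot grouping problem to leave no waste. Each node $v$ of a graph holds $w(v)\ge\mu\ge1$ orders, and a lot consists of $\lambda\ge3$ orders at pairwise distance at most $d$. On connected graphs, we prove that $\lfloor\sum_v w(v)/\lambda\rfloor$ lots can always be made if $\mu\lfloor d/2\rfloor\ge\lambda-1$. For every other fixed triple $(d,\lambda,\mu)$, deciding whether they can be made is NP-complete, even on connected bipartite graphs. For the same guarantee on 2-connected graphs, $2\mu(\lfloor d/3\rfloor-1)\ge\lambda-1$ is sufficient and $\mu(6d+4)\ge7\lambda-3$ is necessary. With unit weights, our construction disproves, for every $r\ge8$, the conjecture of Diwan and Joshi that $G^r$ has a $K_r$-factor whenever $G$ is 2-connected of order divisible by $r$. Our sufficient condition gives the exponent $3\lfloor r/2\rfloor+3$ for these graphs, in place of the known $2r-2$.

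**Keywords:** lot grouping, minimum order quantity, NP-complete, clique factor, ear decomposition

## 1. Introduction

A plant that produces in lots of fixed size can protect itself against leftovers in two ways. It can allow more dissimilar specifications to share a lot, or it can require a minimum quantity for each specification. It is natural to ask how much of the second measure makes up for a lack of the first.

Hwang (2003) modelled the first measure, with slab making as the example. Specifications are the nodes of a graph $G=(V,E)$, and node $v$ holds $w(v)$ orders. Any $\lambda$ orders at pairwise distance at most $d$ may form a lot. The *maximum lot grouping problem* asks for as many disjoint lots as possible. We call an instance *waste-free* if it has $\lfloor\sum_v w(v)/\lambda\rfloor$ disjoint lots. Hwang showed that this property is NP-complete for $\lambda=3$, both when $d=2$ with weights in $\{0,1\}$ and when $d=1$ with weights in $\{1,2,3\}$. Both reductions use very small quantities. We therefore impose a *minimum order quantity* $w(v)\ge\mu$, and ask for which $\mu$ the waste and the hardness disappear.

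The closest earlier work concerns unit weights. Write $G^d$ for the graph joining nodes at distance at most $d$ in $G$. If $r$ divides $|V|$, a waste-free grouping with $\lambda=r$ is a partition of $G^d$ into $r$-cliques, called a $K_r$-*factor*. Diwan and Joshi (2022) showed that $d=2r-2$ is the best exponent for connected graphs. They conjectured that $d=r$ suffices for 2-connected graphs, and proved this for $r=4$, the smaller cases being known. Partitions of the edge set into connected parts of equal size (Jünger, Reinelt & Pulleyblank, 1985) are related, but involve no distance limit.

In this paper, we first settle the connected case for all $\lambda\ge3$. Every instance is waste-free when $\mu\lfloor d/2\rfloor\ge\lambda-1$, and otherwise the question is NP-complete. The first statement is a weighted form of Diwan and Joshi's argument, so the work lies in the second.

Next, we show that 2-connectivity helps, though less than was conjectured. Up to terms of order $\mu$, the product $\mu d$ must be $2\lambda$ for connected graphs, whereas for 2-connected graphs the threshold lies between $7\lambda/6$ and $3\lambda/2$. We do not close this gap in general. We do close it for unit weights when $\lambda$ divides $|V|$ and the nodes of degree at least three are at least $2\lambda$ apart. The exact distance limit is then $\lceil7(\lambda-1)/6\rceil$.

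Section 2 gives the notation and a lemma on moving orders. Sections 3 and 4 treat connected and 2-connected graphs, and section 5 concludes.

## 2. Problem Definition

We regard the $w(v)$ orders of a node as distinct objects located at that node, and use the following notation.

- $\lambda\ge3$: the lot size.
- $d\ge1$: the distance limit.
- $\mu\ge1$: the minimum order quantity. All weights are integers and at least $\mu$.
- $\mathrm{dist}$: the distance in $G$. The distance between two orders is that between their nodes.
- *lot*: a set of $\lambda$ orders at pairwise distance at most $d$.

For illustration, let $d=2$ and $\lambda=5$. Take a star with eight leaves and subdivide each edge once. Give weight 6 to the leaves and weight 3 to the other nodes. The 75 orders would fill 15 lots. However, each leaf needs two lots and no lot meets two leaves. Thus $\mu=3$ does not prevent waste. Theorem 2 will show that $\mu=4$ does, on every connected graph.

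Our groupings are built by collecting orders at nodes. A *pile* at $v$ is a set $A$ of orders with integer labels $h(y)\ge\mathrm{dist}(y,v)$, such that at least $\mu$ orders have label 0 and

$$n(y)\ge\mu h(y)\qquad(y\in A).\tag{1}$$

Here $n(y)$ is the number of orders of $A$ whose label is smaller than $h(y)$.

Let $A_0,\dots,A_m$ be disjoint piles at the nodes of a path $v_0,\dots,v_m$. List the orders of $A_1$ by nondecreasing label, then those of $A_2$, and so on. To *shift $x$ orders* is to move the first $x$ orders of this list into $A_0$, adding $j$ to the label of each order taken from $A_j$.

**Lemma 1**
After $x$ orders are shifted, $A_0$ is still a pile, and each shifted order has label at most $\lceil x/\mu\rceil$.

**Proof.**
Let $y\in A_j$ be shifted, with old label $g$ and new label $h=j+g$. In the list, $y$ is preceded by $\mu$ orders of old label 0 from each of $A_1,\dots,A_{j-1}$, and by $\mu g$ orders of $A_j$ with smaller old label. These $\mu(h-1)$ orders are shifted and receive labels below $h$. Hence $\mu(h-1)\le x-1$, which gives $h\le\lceil x/\mu\rceil$. Counting also $\mu$ orders of label 0 in $A_0$ gives (1). ∎

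## 3. The Threshold for Connected Graphs

**Theorem 2**
If $\mu\lfloor d/2\rfloor\ge\lambda-1$, then every instance on a connected graph with all weights at least $\mu$ is waste-free.

**Proof.**
Let each node start with its own orders as a pile, all labelled 0. Take a leaf of a spanning tree, with pile $A$. Shift $|A|\bmod\lambda$ orders to its neighbor, divide the rest of $A$ into sets of size $\lambda$, and delete the leaf. Repeat this, and at the last node form as many sets of size $\lambda$ as possible. By Lemma 1, no label ever exceeds $\lceil(\lambda-1)/\mu\rceil\le\lfloor d/2\rfloor$. So all these sets are lots, and fewer than $\lambda$ orders remain. ∎

As soon as this guarantee fails, the problem is hard.

**Theorem 3**
Fix $d\ge1$, $\lambda\ge3$ and $\mu\ge1$ with $\mu\lfloor d/2\rfloor\le\lambda-2$. It is NP-complete to decide whether an instance on a connected graph with all weights at least $\mu$ is waste-free.

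Like Hwang, we start from the following NP-complete problem (Garey & Johnson, 1979).

**3-Dimensional Matching (3DM)**
*Instance:* Disjoint $q$-element sets $X,Y,Z$ and a set of triples in $X\times Y\times Z$.
*Question:* Are there $q$ pairwise disjoint triples in the set?

**Proof of Theorem 3.**
The problem is in NP, since a solution is described by the multiplicities of at most $|V|^\lambda$ kinds of lots.

Given a 3DM instance, replace each element of $Z$ by $\lambda-2$ copies, in the ground set and in each triple. This gives a ground set $U$ of size $\lambda q$ and a family of $\lambda$-sets. Add to the family all pairs that are consecutive in some ordering of $U$, and call the result $F$. The 3DM instance has a solution exactly when $U$ can be partitioned into members of $F$ of size $\lambda$.

Put $k=\lfloor d/2\rfloor$. We use two kinds of paths, whose ends coincide if they have only one node.

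- A *leg* has $k+1$ nodes, from its *top* to its *tip*. The tip has weight $\lambda(\mu+1)-1-k\mu$, which exceeds $\lambda\mu$. The other nodes have weight $\mu$.
- A *station* has $d-k$ nodes of weight $\mu$, from its *hub* to its *port*.

For an element $e$ lying in $f$ members of $F$, build a tree $G_e$ from stations $S_0,\dots,S_M$, where $M=d(f-1)$. Join each hub to the tops of $\mu(d-k)-1$ private legs. For $1\le j\le M$, add one shared leg whose top is joined to the hubs of $S_{j-1}$ and $S_j$. If $G_e$ has $N_e$ legs, its stations hold $N_e+1$ orders. Its total weight is therefore $\lambda(\mu+1)N_e+1$.

For each $T\in F$, add a *set node* $v_T$ of weight $\mu\lambda(\lambda-1)$, joined to one port of $G_e$ for each $e\in T$. Different members containing $e$ use different ports, namely those of $S_0,S_d,S_{2d},\dots,S_M$. The added pairs make the graph connected, and its total weight is divisible by $\lambda$. Moreover:

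(a) A tip of $G_e$ is at distance at least $2k+2>d$ from every other tip. It is at distance at least $(k+1)+(d-k)>d$ from every node outside $G_e$.

(b) Distinct set nodes are at distance more than $2d$.

Suppose that the partition of $U$ exists. For each $e$, let $T$ be its part, and reserve one order at the port of $G_e$ adjacent to $v_T$. Say this port lies in $S_j$. Give each private leg one order from its station. Give each shared leg one order from whichever of its two stations is farther from $S_j$. This uses up the stations exactly.

A leg with its extra order has $\lambda(\mu+1)$ orders on a path of length at most $d$, so it splits into lots. Each reserved order forms a lot with $\lambda-1$ orders of its set node. A multiple of $\lambda$ orders remains at each set node. Hence the instance is waste-free.

Conversely, suppose that all orders are grouped. Each tip meets at least $\mu+1$ lots. By (a), the lots meeting tips of $G_e$ lie in $G_e$ and number at least $(\mu+1)N_e$. They therefore leave exactly one order $y_e$ of $G_e$.

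The other lots consist of the orders $y_e$ and the orders at set nodes. Any two orders in such a lot are joined by a path of length at most $d$ containing a set node. So each of these orders is within distance $d$ of a set node. By (b), this node is unique, and it is the same for all orders of a lot. If the set node of $y_e$ is $v_T$, then $e\in T$, because the path to $v_T$ meets no other set node.

Since $\lambda$ divides $w(v_T)$, it divides the number of orders $y_e$ whose set node is $v_T$. This number is at most $|T|\le\lambda$, so it is 0 or $\lambda$. The members $T$ for which it is $\lambda$ partition $U$. ∎

Each $G_e$ is a tree whose ports are at even distances from each other, and set nodes are adjacent only to ports. This gives the following.

**Corollary 4**
For every fixed triple $(d,\lambda,\mu)$ as in Theorem 3, the problem remains NP-complete on connected bipartite graphs.

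Thus Hwang's case $d=2$, $\lambda=3$ is still hard for $\mu=1$ and becomes trivial for $\mu=2$. When $d=1$, no fixed minimum order quantity removes the hardness.

## 4. The Threshold for 2-Connected Graphs

We begin with the lower bound. A *branch node* is a node of degree at least three. A *thread* is a path between branch nodes whose inner nodes have degree two.

**Theorem 5**
If $\mu(6d+4)<7\lambda-3$, then some instance on a 2-connected planar graph of maximum degree three, with all weights at least $\mu$ and total weight divisible by $\lambda$, is not waste-free. Its threads can be arbitrarily long, and for $\mu=1$ all weights can equal 1.

**Proof.**
Put

$$D=\max\{\mu d,\lambda-\mu\},\qquad\tau=2\lambda-\mu-D,\qquad\ell=2\tau-\lambda-1.$$

For either value of $D$ we have $6D+4\mu+3<7\lambda$, which is equivalent to

$$2\mu+3\ell>2\lambda.\tag{2}$$

The hypothesis gives $\mu<\lambda$, so $\ell>0$. Also $\ell<\tau\le\lambda$ and $\ell+\lambda<2\tau$.

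Take the prism formed by two $\lambda$-cycles with corresponding nodes joined. It has $2\lambda$ nodes and $3\lambda$ edges. Replace each edge by a thread of length more than $4d$. Give all nodes weight $\mu$, and then increase the weight of a middle node of each thread so that its inner nodes have total weight $\ell$ modulo $\lambda$. If $\mu=1$, achieve this by the choice of length instead. The total weight is congruent to $2\lambda\mu+3\lambda\ell$, and so is divisible by $\lambda$.

Suppose that all orders are grouped. Consider a lot that does not lie in the interior of one thread. It contains an order of a branch node $v$, or two orders in different threads whose shortest path passes through a branch node $v$. Shortest paths between its orders stay within distance $3d$ of $v$, and meet no other branch node. So the distance between two of its orders in different threads is the sum of their distances to $v$. It follows that all its orders are within distance $d$ of $v$. We say that the lot *belongs to* $v$.

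Let $t_v\ge1$ lots belong to $v$, and let them contain $x_{v,e}$ orders from the interior of thread $e$. Then

$$\mu+\sum_{e\ni v}x_{v,e}=\lambda t_v,\qquad x_{v,e}\le D.\tag{3}$$

As $\mu+3D<4\lambda$, we have $t_v\le3$. Call $x_{v,e}$ *large* if it is at least $\tau$. We claim that at least $t_v-1$ of the three values at $v$ are large.

First let $t_v=2$. Then two of the values have sum at most $D$. This is clear if one value is zero. Otherwise, choose on each thread a farthest order in the two lots. Two of these three orders share a lot, so their distances $g,g'$ from $v$ satisfy $g+g'\le d$. The corresponding values have sum at most $\mu g+\mu g'\le D$. By (3), the third value is large.

Next let $t_v=3$. If at most one value were large, their sum would be at most

$$D+2(\tau-1)=4\lambda-2\mu-D-2<3\lambda-\mu,$$

contrary to (3). This proves the claim.

Now consider a thread $e$ with ends $u,v$. Its other inner orders form whole lots, so $x_{u,e}+x_{v,e}=\ell+\lambda j_e$ for an integer $j_e\ge0$. Since $\ell<\tau$ and $\ell+\lambda<2\tau$, at most $j_e$ of these two values are large. Counting large values by threads and by branch nodes gives $\sum_e j_e\ge\sum_v t_v-2\lambda$. Summing the equations (3) and dividing by $\lambda$, we obtain

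$$\sum_v t_v=2\mu+3\ell+\sum_e j_e\ge2\mu+3\ell+\sum_v t_v-2\lambda.$$

This contradicts (2). ∎

We turn to the upper bound.

**Theorem 6**
If $2\mu(\lfloor d/3\rfloor-1)\ge\lambda-1$, then every instance on a 2-connected graph with all weights at least $\mu$ is waste-free.

The proof removes long paths one at a time, and divides the remainder of each path between its two ends. Until the end of that proof, put $k=\lfloor d/3\rfloor$ and $s=\lfloor\lambda/2\rfloor$. The hypothesis gives

$$k\ge2,\qquad s\le\mu(k-1),\qquad\lambda\le2\mu(k-1)+1.\tag{4}$$

Call a pile *thick* if each of its orders satisfies

$$2h(y)\le3k\qquad\text{and}\qquad n(y)\ge\mu(2h(y)-k).\tag{5}$$

By (1), both conditions hold whenever $h(y)\le k$. Any $\lambda$ orders of a thick pile form a lot. Call a pile *reduced* if it has fewer than $\lambda+\mu$ orders. A thick pile can be reduced by repeatedly removing $\lambda$ orders of largest label as a lot, and it remains a thick pile.

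An integer $p$ with $0\le p<|A|$ is *safe for* $A$ if

$$2p\le\mu k\qquad\text{or}\qquad2p\le|A|+\mu.$$

Let $A_0,\dots,A_m$ be disjoint thick piles along a path, with $m>k$. An integer $x$ with $0\le x\le|A_1|+\dots+|A_k|$ can be written uniquely as

$$x=|A_1|+\dots+|A_{i-1}|+p,\qquad0\le p<|A_i|.$$

We call such an $x$ *safe* if $p$ is safe for $A_i$. We call it *good* if it is safe and $A_0$ remains thick when $x$ orders are shifted.

**Lemma 7**
At least $s+1$ of the integers $0,\dots,\lambda-1$ are good.

**Proof.**
If $x\le s$, then $x\le\mu k$. So the shift uses only $A_1,\dots,A_k$, and by Lemma 1 it creates no label above $k$. Such an $x$ is good whenever it is safe. We may therefore assume that there is a least unsafe integer $x^*\le s$. Write $x^*=a+p$ as above, with $a=|A_1|+\dots+|A_{i-1}|$. Then

$$2p>\mu k,\qquad|A_i|\le2p-\mu-1.$$

The $x^*$ integers below $x^*$ are good. We show that so are the $s-x^*+1$ integers

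$$x=a+|A_i|+b,\qquad\mu i\le b\le\mu i+s-x^*.$$

Since $a\ge\mu(i-1)$, (4) gives

$$\mu i\le b\le\mu+s-p\le\mu k-p<\mu k/2.$$

It follows that

$$x^*<x\le a+(2p-\mu-1)+(\mu+s-p)=x^*+s-1<\lambda.$$

It also follows that $i<k/2$ and $b<\mu(k-i)$. Hence the shift uses only $A_1,\dots,A_k$. A partly shifted pile loses at most $b<\mu k/2$ orders, so $x$ is safe.

It remains to check (5) for the shifted orders. By Lemma 1, the first $a$ of them receive labels at most $\lceil a/\mu\rceil\le k$. By the same lemma on the path starting at $v_i$, the last $b$ receive labels at most $i+\lceil b/\mu\rceil\le k$. So an order with new label $h>k$ comes from $A_i$, where its label was $h-i$. The following distinct orders now have smaller labels than it:

- $\mu i$ orders of old label 0, namely $\mu$ from each of $A_0,\dots,A_{i-1}$;
- at least $\mu(2(h-i)-k)$ orders of $A_i$, because $A_i$ is thick;
- the last $b\ge\mu i$ shifted orders.

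These number at least $\mu(2h-k)$, as required. All but $\mu$ of them were shifted, so $\mu(2h-k)\le\mu+x\le\mu+2s\le2\mu k$. Thus $2h\le3k$. ∎

The next lemma groups the orders that are not shifted.

**Lemma 8**
Take disjoint reduced thick piles at the nodes of a path. Let each end pile lose a safe number, possibly zero, of its orders of smallest label. Suppose that the number of remaining orders is divisible by $\lambda$, or that no order was lost. Then the remaining orders can be grouped into lots with fewer than $\lambda$ left over.

**Proof.**
This is clear for a single pile. Otherwise, arrange the remaining orders in one sequence, pile after pile.

Within a pile that lost nothing, take the orders by nondecreasing label and place them first, last, second, second last, and so on. If the first pile lost orders, arrange its remainder by nonincreasing label. If the last pile lost orders, arrange its remainder by nondecreasing label. Cut the sequence into consecutive blocks of size $\lambda$, discarding an incomplete last block.

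Two orders of one pile are within distance $3k\le d$. So consider a block that meets several piles. We claim that if it takes $c$ orders from a pile $A$, then each such order $y$ satisfies

$$2\mu h(y)\le2c+\mu k+\mu-1.\tag{6}$$

Below, $n(y)$ refers to the pile before any loss.

If $A$ lost nothing, the block takes its first $c$ or its last $c$ orders. Then $n(y)\le2c-1$, and (5) gives (6).

If $A$ lost $p>0$ orders, the block takes $c$ remaining orders of smallest label, so $n(y)\le p+c-1$. When $2p\le\mu k$, (1) gives (6). When $2p>\mu k$, we have $p>\mu$. Since $A$ was reduced, fewer than $\lambda$ of its orders remain, and they all lie in the first block or all in the last. Safety then gives $c=|A|-p\ge p-\mu$. Hence $n(y)\le2c+\mu-1$, and (5) gives (6).

Let $y$ and $z$ be orders of the block in piles $j\ge1$ steps apart on the path, and let these piles contribute $c$ and $c'$ orders. The block contains all piles between them, so $c+c'+\mu(j-1)\le\lambda$. By (6) and (4),

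$$\mu\,\mathrm{dist}(y,z)\le c+c'+\mu k+\mu-1+\mu j\le\lambda+\mu k+2\mu-1\le3\mu k.$$

Thus every block is a lot. ∎

**Proof of Theorem 6.**
An *ear* of a subgraph $H$ is a path with two distinct ends in $H$ and all other nodes and edges outside $H$. Start with a single edge, and add ears having at least $2k$ inner nodes for as long as possible. Let $H$ be the resulting subgraph.

By Menger's theorem, each node outside $H$ lies on an ear of $H$. That ear has at most $2k-1$ inner nodes, so the node is within distance $k$ of $H$. Take a breadth-first forest rooted at $V(H)$. At each root, collect the orders of its tree, labelled by depth. The ancestors of an order supply (1), and all labels are at most $k$. We now have a thick pile at each node of $H$.

Process the ears in reverse order of addition. Let the current ear be $v_0,\dots,v_{m+1}$, with $m\ge2k$. Reduce the piles at its inner nodes, and let $W$ be their total size. Apply Lemma 7 from each end. Both sets of good integers contain more than $\lambda/2$ residues modulo $\lambda$. Hence there are a good $x$ for $v_0$ and a good $x'$ for $v_{m+1}$ with

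$$x+x'\equiv W\pmod\lambda.$$

Make both shifts. One draws on the first $k$ inner piles and the other on the last $k$, so no pile loses orders to both. The piles at $v_0$ and $v_{m+1}$ remain thick. The $W-x-x'$ remaining inner orders, if any, split into lots by Lemma 8. Delete the inner nodes and continue.

Finally, two thick piles remain on the initial edge. Reduce them and apply Lemma 8 with no loss. Fewer than $\lambda$ orders are left over. ∎

For $\mu=1$ and $\lambda=r$, the hypothesis of Theorem 5 reads $d<7(r-1)/6$. Theorems 5 and 6 therefore give the following.

**Corollary 9**
For $r\ge3$, let $d(r)$ be the least $d$ such that $G^d$ has a $K_r$-factor for every 2-connected graph $G$ of order divisible by $r$. Then

$$\lceil7(r-1)/6\rceil\le d(r)\le3\lfloor r/2\rfloor+3.$$

In particular, $d(r)>r$ for every $r\ge8$.

This also refutes Conjecture 1 of Diwan and Joshi (2022). That conjecture asks for a partition of any 2-connected graph into parts of prescribed sizes $n_i$, each contained in a subtree with at most $n_i+1$ nodes, and it would imply $d(r)\le r$.

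Our last theorem shows that the lower bound is exact when all threads are long. Dividing the residue of an edge between its ends also occurs in Diwan and Joshi's proof for $r=4$. Adjusting residues around cycles is a standard device in group connectivity (Jaeger, Linial, Payan & Tarsi, 1992).

**Theorem 10**
Let $r\ge3$. Consider the 2-connected graphs $G$ of order divisible by $r$ whose branch nodes are pairwise at distance at least $2r$. The power $G^d$ has a $K_r$-factor for all such $G$ if and only if $d\ge7(r-1)/6$.

**Proof.**
Necessity follows from Theorem 5. For sufficiency, let $d=\lceil7(r-1)/6\rceil$, so that $d\ge r$.

We use the splitting lemma of Fleischner (1976). It states that at a node of degree at least four in a 2-edge-connected graph, some two edges can be detached and given a new common end so that the graph remains 2-edge-connected. Repeated splitting gives a 2-edge-connected graph $G'$ of maximum degree at most three, which is therefore 2-connected. Give the new nodes weight 0 and the old nodes weight 1. Every lot of $G'$ is a lot of $G$.

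The threads of $G$ survive as paths of $G'$. So the new nodes and the old branch nodes are pairwise at distance at least $2r$ in $G'$. Consequently, $r$ consecutive orders along a path of $G'$ span at most one new node, and they form a lot. This settles the case in which $G'$ is a cycle.

Otherwise, let $L_e$ be the weight of the interior of a thread $e$ of $G'$. We seek residues $x_{v,e}$ modulo $r$ such that

$$x_{u,e}+x_{v,e}\equiv L_e,\qquad1+\sum_{e\ni v}x_{v,e}\equiv0\tag{7}$$

for each thread $e$ with ends $u,v$ and each branch node $v$, respectively. First satisfy the thread equations arbitrarily. Then correct the node equations from the leaves to the root of a spanning tree whose edges are threads. The equation at the root holds because $r$ divides $|V|$.

Let $I$ be the set of integers in $[2d-2r+3,\,2r-2-d]$. Then

$$|I|=\max\{0,4r-4-3d\}\le(r-1)/2.$$

We arrange that at each branch node some residue, represented in $\{0,\dots,r-1\}$, lies outside $I$.

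Build $G'$ from a cycle by adding ears $Q_1,\dots,Q_m$. Each branch node is an end of exactly one ear. For $j=m,\dots,1$, take an oriented cycle consisting of $Q_j$ and a path in the part built before it. On each thread $e$ traversed from $u$ to $v$, add the same residue $t$ to $x_{u,e}$ and subtract it from $x_{v,e}$. This preserves (7) and changes nothing on later ears. At most $2|I|<r$ choices of $t$ put one of the two end residues of $Q_j$ in $I$. Choose any other $t$.

At a branch node $v$, let the three residues be $x\le y\le z$. Take $v$ together with three *arms*, consisting of the first $x$, $y$ and $z$ inner nodes of the corresponding threads. All arms are disjoint and contain no new node. By (7), the rest of each thread splits into lots of consecutive orders. Also $1+x+y+z$ is $r$ or $2r$. If it is $r$, then $v$ and its arms form a connected set of $r$ nodes, hence a lot.

Suppose that it is $2r$. If $z\le2r-2-d$, then $x\ge2r-1-2z\ge2d-2r+3$, which would put all three residues in $I$. Hence $z\ge2r-1-d$, that is, $x+y\le d$. The longest arm, the node $v$ and the first $r-1-z$ nodes of the second arm form a path of $r$ nodes. These nodes exist because $y+z\ge r$. The other $r$ nodes lie on a path of length $x+y\le d$. Both sets are lots. ∎

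## 5. Conclusion

We determined the minimum order quantity that prevents waste on connected graphs for $\lambda\ge3$. It is $\lceil(\lambda-1)/\lfloor d/2\rfloor\rceil$ for $d\ge2$, and none exists for $d=1$. Below it, recognizing waste-free instances is NP-complete. For 2-connected graphs, the required product $\mu d$ lies between $7\lambda/6$ and $3\lambda/2$, up to terms of order $\mu$.

The exact constant for all 2-connected graphs remains open. By Theorem 10, any example improving the lower bound in Corollary 9 must have two branch nodes at distance less than $2r$. Our results also leave the conjecture of Diwan and Joshi undecided for $r=5,6,7$.
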